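# Robust Networks Do Not Suffice for Efficient Byzantine-Resilient Resource Allocation Unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract**—Byzantine-resilient algorithms for decentralized resource allocation are known to reach a neighborhood of the honest optimum when the network supports trimmed-mean consensus. This paper asks how small that neighborhood can be made. We study one resource, allocations in $[0,1]$, and synchronous networks with known topology and no pre-distributed secret keys. With strictly convex costs and unlimited computation, the mean allocation error can be kept within twice the ratio of Byzantine to honest agents. Unless NP = RP, however, no polynomial-time algorithm improves by any constant on the worst-case error $1/2$, which is attained without communication. This holds for quadratic costs on bounded-degree $r$-robust graphs, for every fixed $r\ge3$, even if every honest agent has at most one Byzantine neighbor and the Byzantine fraction vanishes. If integer factoring has no polynomial-size circuits, the bound also holds on an explicit sequence of graphs, against algorithms tailored to those graphs. The same barrier applies to averaging and reliable broadcast, whereas approximate consensus remains easy.

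**Index Terms**—Resource allocation, Byzantine-resilience, robust graphs, computational complexity.

## I. INTRODUCTION

In decentralized resource allocation, agents with private costs divide a common budget by exchanging messages with their neighbors. An agent's proper share depends on the total demand of all the others. When some agents are Byzantine, this total must be learned through relays that may lie. This paper asks whether the standard network condition for Byzantine-resilience allows that to be done efficiently.

### A. Related Works

*Byzantine-Resilient Resource Allocation:* Turan et al. [2] treat the problem with a trusted coordinator. Wang, Liu and Ling [1] formulate the decentralized problem and propose BREDA, which tracks the average demand by trimmed means. Later algorithms filter the dual variables [3] and handle online costs [4]. The offline guarantees in [1], [3] are neighborhoods of the optimum whose radii depend on the network and need not vanish with the Byzantine fraction. These results leave open whether better algorithms could remove this error.

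*Network Conditions:* The graph assumption of [1] comes from iterative Byzantine consensus [5], and it follows from sufficient degree and $r$-robustness [6]. Such conditions also underlie resilient consensus optimization [7], [8]. Under the more restrictive condition of strong robustness, agents can efficiently retrieve all honest inputs [9].

*Lower Bounds:* The error bounds of [7], [10] rest on indistinguishable executions, so they apply regardless of computing power. Hardness is known for analyzing a graph, namely for testing robustness [11] and for finding a largest locally bounded set [7].

The closest work concerns broadcast with locally bounded faults [12], [13]. Pagourtzis, Panagiotakos and Sakavalas [13] characterize the known topologies on which broadcast is possible, using an exponential protocol. They also prove NP-hardness for matching that protocol while never outputting a wrong value on any graph. The algorithms ruled out here need only work on graphs that are promised to be robust, or on one fixed graph of each size in a sequence. To our knowledge, no such lower bound was known.

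*Proof Techniques:* Sending reports along paths goes back to Dolev [14], and running a protocol on a covering graph to Fischer, Lynch and Merritt [15]. We use a covering graph as a computing device. Our encoding borrows the long code and folding [16], and the use of bounded lists in promise constraint satisfaction [17], [18]. Lemma 2 is a special case of the main theorem of Barto and Kozik [18]; we include a direct proof.

### B. Our Contributions

All results are for the model of Section II, which has one resource, a known graph and no pre-distributed secret keys.

**C1)** Under the graph assumption of [1] and for strictly convex costs, an exponential-time algorithm has error at most twice the ratio of Byzantine to honest agents. The information needed for an accurate allocation is therefore available.

**C2)** Our main result is that this information cannot be used efficiently. Unless NP = RP, no polynomial-time algorithm beats the worst-case error of equal splitting by a constant. This remains true with any fixed amount of extra robustness and a vanishing Byzantine fraction. If factoring has no polynomial-size circuits, unlimited offline study of the graph does not help either.

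**C3)** Under the same complexity assumptions, averaging and reliable broadcast are intractable on robust graphs. Approximate consensus is solvable on them in polynomial time. The authors of [1] observed that consensus techniques do not transfer directly to resource allocation, and this gives a computational separation between the two tasks.

### C. Paper Organization and Notations

Section II states the problem. Section III gives the exponential-time algorithm, and Section IV constructs the hard networks. Section V states the results and Section VI concludes. The proofs are in the appendices.

We write $[n]=\{1,\dots,n\}$, $\mathbb Z_K=\{0,\dots,K-1\}$ with addition modulo $K$, and $w|_U$ for the restriction of $w$ to the coordinates in $U$. The equality NP = RP would mean that every problem in NP has a randomized polynomial-time algorithm with one-sided error.

## II. PROBLEM FORMULATION

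Let $\mathcal G(\mathcal J,\mathcal E)$ be an undirected graph of $N$ agents. An unknown set $\mathcal B$ is Byzantine, and $\mathcal H=\mathcal J\setminus\mathcal B$ is honest. Following [1], the honest agents wish to solve

$$
\min_{\theta}\ \frac1{|\mathcal H|}\sum_{i\in\mathcal H}f_i(\theta_i)
\quad\text{s.t.}\quad
\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\theta_i\le s,\qquad \theta_i\in C_i,\ i\in\mathcal H. \tag{1}
$$

We consider one resource, scaled so that $s\in[0,1]$ and $C_i\subseteq[0,1]$. If $\theta^*$ is the solution of (1), the error of the outputs $\theta_i\in C_i$ is

$$
\mathrm{err}:=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}|\theta_i-\theta_i^*|. \tag{2}
$$

The lower bounds use only the instances

$$
s=\tfrac12,\qquad C_i=[0,1],\qquad f_i(\theta)=\tfrac12(\theta-a_i)^2,\qquad a_i\in\{0,1,\dots,K\}, \tag{3}
$$

where $K$ is a constant. On these instances, *equal splitting* sets $\theta_i=1/2$ and has error at most $1/2$.

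*Example 1 (Two fleets of electric vehicles):* In (3), let two honest fleets have $m$ vehicles each, with parameters $a+1$ and $a$, where $a\ge1$. Let $\nu\le2m$ other honest agents have parameter $0$. At the price $\lambda=a-\nu/(2m)\ge0$, the minimizers of $f_i(\theta)+\lambda\theta$ over $[0,1]$ are $1$, $\nu/(2m)$ and $0$ for the three groups. They exhaust the budget, so they solve (1). For small $\nu/m$, a vehicle's share is thus decided by which fleet has the larger parameter.

Communication is synchronous. In each round every agent broadcasts one message to all its neighbors, who know its sender. As in [1], Byzantine agents may collude and broadcast arbitrary messages.

An *algorithm* assigns a program to every agent. Agent $i$ knows $\mathcal G$, its own index, $s$, its data $(f_i,C_i)$, and a bound $b$ on the number of Byzantine neighbors of each honest agent. Private and public random bits are allowed. The Byzantine agents know the programs, and no secret keys are distributed beforehand.

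The algorithm runs in *polynomial time* if all agents use one program that stops within $\mathrm{poly}(N)$ rounds and computation steps, whatever it receives. We place no other restriction on messages, memory or update rules.

## III. RESOURCE ALLOCATION WITHOUT A TIME LIMIT

*Algorithm Development:* For a strictly convex continuous cost on a closed interval, define the demand at price $\lambda$ by

$$
d_j(\lambda):=\arg\min_{\theta\in C_j}\{f_j(\theta)+\lambda\theta\},\qquad d_j(\infty):=\min C_j. \tag{4}
$$

It is continuous and nonincreasing on $[0,\infty]$.

Every agent sends its data along every simple path. Each report is labeled by its path and is accepted only from the preceding agent on that path. Missing or malformed reports are replaced by default data.

An *explanation* for agent $i$ is a set $\mathcal B'\not\ni i$, together with data for every agent outside $\mathcal B'$, such that:

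1. every agent outside $\mathcal B'$ has at most $b$ neighbors in $\mathcal B'$;
2. the data agree with $i$'s own data and with every report that reached $i$ along a path avoiding $\mathcal B'$.

> **Algorithm 1: Allocation by a smallest explanation (agent $i$).**
>
> 1. Exchange reports along all simple paths for $N-1$ rounds.
> 2. Choose an explanation with $|\mathcal B'|$ minimum. Let $\hat d_j$ be its demand functions, and set $E_i(\lambda)=\sum_{j\notin\mathcal B'}(\hat d_j(\lambda)-s)$.
> 3. Let $\lambda_i$ be the least $\lambda\in[0,\infty]$ with $E_i(\lambda)\le0$, or $\infty$ if there is none.
> 4. Output $\theta_i=d_i(\lambda_i)$.

*Cost of the Algorithm:* There can be exponentially many paths and candidate sets. The next section builds networks on which every accurate algorithm must perform a hard computation.

## IV. NETWORKS THAT ENCODE A FORMULA

Fix integers $r\ge3$ and $K\ge2$. Let $\Phi$ be a conjunction of clauses, each on at most three of the Boolean variables $x_1,\dots,x_n$. Let $Z\subseteq[n]$ be a possibly empty set of *public* coordinates. We call $\Phi$ *unambiguous* if two satisfying assignments that agree on $Z$ are equal. We will use an allocation algorithm to compute $x_1$ from the public part $x|_Z$ of a satisfying assignment $x$.

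*Local Functions and Rules:* A *window* is a set $W\subseteq[n]$ with $|W|\le k$. The constant $k$ depends only on $r$ and is given in (9). Let $\mathcal V_W\subseteq\{0,1\}^W$ be the set of assignments satisfying all clauses whose variables lie in $W$. Let $\mathcal F_W$ be the set of functions $\{0,1\}^n\to\mathbb Z_K$ that depend only on $W$, and let $\mathcal F$ be the union of these sets over all windows.

A *rule* in window $W$ consists of a *head* $g\in\mathcal F_W$, *tails* $g_1,\dots,g_r\in\mathcal F_W$ and *offsets* $\ell_1,\dots,\ell_r\in\mathcal F_{W\cap Z}$ such that

$$
\text{for every }\sigma\in\mathcal V_W,\quad g_j(\sigma)\ne g(\sigma)+\ell_j(\sigma)\ \text{ for at most one } j. \tag{5}
$$

Tails may repeat. There are $O(n^k)$ functions and rules, and they can be listed in polynomial time.

*The Network:* A *cluster* is a clique of $2r$ agents. A *chain* is a sequence of at least two clusters in which consecutive clusters are completely joined. The graph $\mathcal G_\Phi$ has one chain for each $g\in\mathcal F$. The chains are long enough that each reservation below uses a different cluster.

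For every rule, reserve a cluster in the chain of its head. For every agent $u$ of that cluster and every $j\in[r]$, add a *connector* consisting of:

- one new *entry* agent, adjacent to $u$;
- $2r$ new *exit* agents. Each is adjacent to the entry and to all agents of its own reserved cluster in the chain of $g_j$.

Let $n_0$ be the number of agents so far. Finally, append clusters containing $m$ agents in total to the chain of the zero function, and call these agents $P$. Do the same for the function $2x_1-1$, and call those agents $Q$. The size $m$ is chosen in (10).

Entries and exits have degree $2r+1$. Chain agents have degree between $4r-1$ and $7r-1$. The graph does not depend on the values of the public variables.

*The Cover:* Given public values $z\in\{0,1\}^Z$, create a copy $(i,\alpha)$ of each agent $i$ for each $\alpha\in\mathbb Z_K$. For an edge between an entry $v$ and an exit $e$ in a connector with offset $\ell_j$, join

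$$
(v,\alpha)\quad\text{to}\quad(e,\alpha+\ell_j(z)). \tag{6}
$$

For every other edge $\{i,i'\}$, join $(i,\alpha)$ to $(i',\alpha)$. Each copy of $i$ is then adjacent to exactly one copy of each neighbor of $i$. Hence it can run the program of agent $i$ for the graph $\mathcal G_\Phi$.

> **Algorithm 2: Reading $x_1$ from an allocation algorithm.**
>
> 1. Build the cover from $\Phi$ and $z$.
> 2. Give copy $(i,\alpha)$ the data (3), with parameter $\alpha+1$ if $i\in P\cup Q$ and parameter $0$ otherwise.
> 3. Run the allocation algorithm on all copies, with common public and independent private random bits.
> 4. Return $\Delta$, the mean output of all copies of $Q$ minus the mean output of all copies of $P$.

Algorithm 2 does not know $x$. We will show that $x$ nevertheless divides its run into $K$ legitimate executions under attack. In all but one of them, $x_1$ decides which of the fleets $P$ and $Q$ should receive the resource.

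## V. COMPLEXITY ANALYSIS

**Assumption 1:** The sets $C_i\subseteq[0,1]$ are nonempty closed intervals. Each $f_i$ is continuous and strictly convex, and (1) is feasible.

**Assumption 2:** Every honest agent has more than $3b$ neighbors, of which at most $b$ are Byzantine. After deleting the Byzantine agents and any $b$ or fewer further incoming edges at each honest agent, some honest agent has a directed path to all honest agents.

Assumption 2 is the graph assumption used for BREDA [1, Assumption 3].

**Theorem 1:** Under Assumptions 1 and 2, for every attack, Algorithm 1 satisfies

$$
\mathrm{err}\le\frac{2|\mathcal B|}{|\mathcal H|}. \tag{7}
$$

Agreement alone requires little computation.

**Proposition 1:** Under Assumption 2, let the honest agents hold values in $[0,1]$, and let $\xi\in(0,1)$. Broadcasting two numbers per round for $N\lceil\log_2(1/\xi)\rceil$ rounds, they can reach values that differ by at most $\xi$ and lie within the range of the honest inputs. Only comparisons and midpoints are computed.

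Both statements are proved in Appendix A.

A graph is *$r$-robust* [6] if, of any two disjoint nonempty sets of agents, at least one has a member with $r$ or more neighbors outside that set. Let $\mathfrak G_r$ be the class of $r$-robust graphs whose degrees all lie in $[2r+1,7r]$.

**Theorem 2:** If $\Phi$ is unambiguous, then $\mathcal G_\Phi\in\mathfrak G_r$. This holds for every $K\ge2$ and for any numbers of appended clusters.

The proof is in Appendix B.

Fix $\delta\in(0,1)$. An attack is *sparse* if $|\mathcal B|\le N^\delta$ and every honest agent has at most one Byzantine neighbor.

A sparse attack on a graph in $\mathfrak G_r$ satisfies Assumption 2 whenever $1\le b\le(r-1)/2$. The degree condition is immediate. If no agent could reach all others after the deletions, there would be two disjoint source components. Their members would have at most $2b<r$ outside neighbors in $\mathcal G$, contradicting robustness. We fix any such $b$.

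For $\varepsilon\in(0,1/2)$, set $K=\lceil4/\varepsilon\rceil$. An algorithm is *$\varepsilon$-useful* on $\mathcal G$ if

$$
\mathbb E[\mathrm{err}]\le\tfrac12-\varepsilon \tag{8}
$$

for every instance (3) and every sparse attack.

**Theorem 3 (Main result):** Fix $r\ge3$, $\delta\in(0,1)$ and $\varepsilon\in(0,1/2)$.

(a) If a polynomial-time algorithm is $\varepsilon$-useful on all sufficiently large graphs in $\mathfrak G_r$, then NP = RP.

(b) There are graphs $\mathcal G_1,\mathcal G_2,\ldots\in\mathfrak G_r$, with $\mathcal G_L$ constructible in time $\mathrm{poly}(L)$, having the following property. Suppose that every sufficiently large $\mathcal G_L$ has an $\varepsilon$-useful algorithm implemented by randomized circuits of total size $\mathrm{poly}(L)$. The circuits may depend arbitrarily on the graph and the agent. Then integer factoring has polynomial-size circuits.

The proof is in Appendix C. On the very same graphs, instances and attacks, Theorem 1 gives error $O(N^{\delta-1})$. Thus the best worst-case error tends to $0$ with unlimited computation, while polynomial time offers no constant improvement over equal splitting unless NP = RP. The theorem covers the algorithms of [1], [3] whenever they use polynomially many iterations and polynomial precision.

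**Corollary 1:** Theorem 3 remains true, with a different sequence in (b), if $\varepsilon$-usefulness is replaced by either of the following guarantees against all sparse attacks.

(i) *Broadcast:* each honest agent outputs the bit of a designated honest source with probability at least $1/2+\varepsilon$.

(ii) *Averaging:* for inputs in $\{0,1\}$, each honest agent estimates the honest mean with expected absolute error at most $1/2-\varepsilon$. This need only hold when all but $N^\delta$ honest inputs are equal.

*Remark 1:* Theorem 3 also bounds cost and constraint violation. In (3), the optimal multiplier lies in $[0,K]$. Let $\mathrm{gap}$ be the objective value in (1) minus its optimum, and let $\mathrm{viol}$ be the positive part of the mean honest allocation minus $s$. Strong convexity of the Lagrangian gives $\mathrm{gap}+K\,\mathrm{viol}\ge\mathrm{err}^2/2$. Therefore a guarantee $\mathbb E[\mathrm{gap}+K\,\mathrm{viol}]\le\frac12(\frac12-\varepsilon)^2$ implies (8).

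*Remark 2:* The attacks in the proof use only the messages that Byzantine agents receive, and each Byzantine agent sends one message to all its neighbors. Given the satisfying assignment, the attacks run in polynomial time. On the other hand, the result is worst-case and asymptotic, and its constants are very large. It does not predict failure on the test networks of [1].

## VI. CONCLUSION AND FUTURE WORKS

The network condition behind trimmed-mean methods makes consensus easy and accurate allocation of one resource possible. Unless NP = RP, it does not make accurate allocation tractable, and no fixed increase in robustness changes this. Efficient algorithms with vanishing error therefore need a further hypothesis, such as additional graph structure or pre-distributed keys. We have not determined how fast $r$ may grow with $N$ before the lower bound ceases to hold, or whether an unconditional communication bound holds on known robust graphs.

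## APPENDIX A
## PROOFS OF THEOREM 1 AND PROPOSITION 1

Call a nonempty set $S\subseteq\mathcal H$ *closed* if each of its members has at most $b$ neighbors in $\mathcal H\setminus S$.

**Lemma 1:** Under Assumption 2, any two closed sets intersect.

*Proof:* Given two disjoint closed sets, delete all edges entering each of them. This deletes at most $b$ incoming edges from honest neighbors per agent, and no agent can then reach both sets. ∎

*Step 1: Bound the error in total demand.* The true set $\mathcal B$ and the true data form an explanation. Hence the set $\mathcal B'$ chosen by an honest agent $i$ has $|\mathcal B'|\le|\mathcal B|$.

Every component of $\mathcal G-(\mathcal B\cup\mathcal B')$ is closed, since its honest neighbors outside it lie in $\mathcal B'$. By Lemma 1 there is only one component. Every agent outside $\mathcal B\cup\mathcal B'$ therefore reaches $i$ along an honest path avoiding $\mathcal B'$, and its data in the explanation are correct.

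Put $E(\lambda)=\sum_{j\in\mathcal H}(d_j(\lambda)-s)$. Then

$$
E_i(\lambda)-E(\lambda)=\sum_{j\in\mathcal B\setminus\mathcal B'}(\hat d_j(\lambda)-s)-\sum_{j\in\mathcal B'\setminus\mathcal B}(d_j(\lambda)-s).
$$

Each sum has at most $|\mathcal B|$ terms, all in $[-s,1-s]$. Thus $|E_i(\lambda)-E(\lambda)|\le|\mathcal B|$.

*Step 2: Bound the allocation error.* By feasibility, there is a least $\lambda^*\in[0,\infty]$ with $E(\lambda^*)\le0$. If $\lambda^*>0$, continuity gives $E(\lambda^*)=0$. We have $\theta_i^*=d_i(\lambda^*)$. For finite $\lambda^*$ this follows from complementary slackness, and for $\lambda^*=\infty$ it is the only feasible point.

Let $\lambda^-$ and $\lambda^+$ be the minimum and maximum of $\lambda^*$ and all honest $\lambda_i$.

If $\lambda^+=\lambda_i>\lambda^*$, then $E_i(\lambda^+)\ge0$ by continuity. Hence $E(\lambda^*)-E(\lambda^+)\le|\mathcal B|$.

If $\lambda^-=\lambda_i<\lambda^*$, then $E_i(\lambda^-)\le0$ and $E(\lambda^*)=0$. Hence $E(\lambda^-)-E(\lambda^*)\le|\mathcal B|$.

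Both inequalities are trivial when the price in question equals $\lambda^*$. By monotonicity of demand,

$$
\sum_{i\in\mathcal H}|d_i(\lambda_i)-d_i(\lambda^*)|\le E(\lambda^-)-E(\lambda^+)\le2|\mathcal B|.
$$

This proves Theorem 1. ∎

*Proof of Proposition 1:* Let the current honest values be $w_i$, with range $[w_{\min},w_{\max}]$. Initialize $y_i=u_i=w_i$. For $N$ rounds, broadcast both variables and update

$$
\begin{aligned}
y_i&\leftarrow\min\{y_i,\ \text{the }(b+1)\text{-th smallest received }y\},\\
u_i&\leftarrow\max\{u_i,\ \text{the }(b+1)\text{-th largest received }u\}.
\end{aligned}
$$

At most $b$ neighbors are Byzantine, so both variables stay in $[w_{\min},w_{\max}]$.

Let $\mu$ be the maximum of $\min_{i\in S}w_i$ over closed sets $S$. It exists because $\mathcal H$ is closed. The set $\{i\in\mathcal H:y_i>\mu\}$ is never closed, by the definition of $\mu$. The set $\{i\in\mathcal H:u_i<\mu\}$ is never closed, because it misses a maximizing closed set.

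While either set is nonempty, one of its members therefore has $b+1$ honest neighbors outside it. That member leaves the set permanently in the next round. After $N$ rounds, $y_i\le\mu\le u_i$ for every honest $i$.

The new values $(y_i+u_i)/2$ lie in $[(w_{\min}+\mu)/2,(w_{\max}+\mu)/2]$. This halves the range, and repetition proves the claim. ∎

## APPENDIX B
## PROOF OF THEOREM 2

We first show that bounded lists of local words contain a global word.

**Lemma 2 (cf. [18]):** For positive integers $R,p,A$, there is $c=c(R,p,A)\ge p$ with the following property. Let $|\Sigma|\le A$. For every $U\subseteq[n]$ with $|U|\le c$, let $\mathcal L_U\subseteq\Sigma^U$ satisfy $1\le|\mathcal L_U|\le R$. Suppose that restriction maps $\mathcal L_{U'}$ into $\mathcal L_U$ whenever $U\subseteq U'$. Then some $w\in\Sigma^n$ satisfies $w|_U\in\mathcal L_U$ for all $|U|\le p$.

*Proof:* Set $j_R=R$, $j_t=p(1+Aj_{t+1})$ for $0\le t<R$, and $c=R+j_0$. A partial word $\sigma$ with domain $D$ is *$j$-extendable* if $\mathcal L_{D\cup U}$ contains an extension of $\sigma$ for every $|U|\le j$. The empty word $\sigma_0$ is $j_0$-extendable.

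Suppose that $t<R$ and that $\sigma_t$ is $j_t$-extendable, with domain $D$ of size $t$. For $i\notin D$, call a letter *good at $i$* if adding it to $\sigma_t$ at coordinate $i$ gives a $j_{t+1}$-extendable word. Every other letter has a witness set of size at most $j_{t+1}$ on which extension fails.

Given $|U|\le p$, enlarge $U$ by the witness sets of all letters that are not good, at all $i\in U\setminus D$. The resulting set $U^+$ has size at most $j_t$. Hence $\sigma_t$ has an extension in $\mathcal L_{D\cup U^+}$. By the restriction property, this extension uses only good letters on $U\setminus D$.

In particular, each coordinate outside $D$ has a good letter. If each has exactly one, these letters complete $\sigma_t$ to the required word $w$. Otherwise, two good letters at one coordinate give incompatible $j_{t+1}$-extendable words $\sigma_{t+1}$ and $\sigma'_{t+1}$. We continue with $\sigma_{t+1}$.

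Suppose that the second case occurs $R$ times. Then $\sigma'_1,\dots,\sigma'_R,\sigma_R$ are pairwise incompatible and $R$-extendable. Their domains lie in the domain $D$ of $\sigma_R$, which has size $R$. Each has an extension in $\mathcal L_D$, contradicting $|\mathcal L_D|\le R$. ∎

We now fix the window size:

$$
R=(r^2)!\,r^{r^2},\qquad c=c(R,3r^2,2^{r^2}),\qquad k=2r^2+r^2c. \tag{9}
$$

The degree bounds were checked in Section IV, so it remains to prove robustness.

*Step 1: Pass from agents to functions.* Call a nonempty set of agents *cohesive* if each member has fewer than $r$ neighbors outside it. We must show that any two cohesive sets intersect.

Call a subset of $\mathcal F$ *stable* if, whenever it contains the head of a rule, it contains at least one tail of that rule. For a cohesive set $S$, let $\mathcal X(S)$ be the set of functions whose chains meet $S$.

If a member of $S$ is adjacent to all agents in a set of size at least $r$, then $S$ meets that set. This has three consequences.

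- If $S$ meets a chain, it meets every cluster of that chain. It then contains at least $r+1$ of the $2r$ agents in each of these clusters. So disjoint cohesive sets give disjoint sets of functions.
- If $S$ contains an entry, it contains an exit of the same connector. If it contains an exit, it meets the chain of the corresponding tail. So $\mathcal X(S)$ is nonempty.
- If $\mathcal X(S)$ contains the head of a rule, then $S$ contains an agent $u$ of the cluster reserved for that rule. It contains one of the $r$ entries adjacent to $u$, and hence meets the chain of a tail. So $\mathcal X(S)$ is stable.

It suffices to derive a contradiction from two disjoint nonempty stable sets $\mathcal X$ and $\mathcal Y$.

*Step 2: Find functions of few variables.* Every stable set has the following *thinning property*. Let it contain $h\in\mathcal F_W$, and let $g\in\mathcal F_W$ be arbitrary. Then it contains some $h'\in\mathcal F_W$ that differs from $g$ at fewer than $r$ points of $\{0,1\}^W$, all of which are points where $h\ne g$.

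Indeed, suppose that $h$ differs from $g$ at $r$ distinct points. Let $h_j$ be $h$ with its value at the $j$-th point reset to that of $g$. These functions are the tails of a rule with head $h$ and zero offsets. One of them belongs to the stable set, and we repeat.

Apply thinning to any member of $\mathcal X\cap\mathcal F_W$, for some window $W$, with $g=0$. It follows that $\mathcal X$ contains a function

$$
\sum_{t=1}^{q}\gamma_t\mathbf 1_{A_t},\qquad q<r,\quad\gamma_t\in\mathbb Z_K,
$$

where each $A_t$ is a subcube obtained by fixing some coordinates in $W$. Among all such representations of members of $\mathcal X$, choose one with the smallest total number of fixed coordinates.

Suppose that some $A_t$ fixes at least $r$ coordinates. Select $r$ of them, and let $A_t^j$ be obtained by freeing the $j$-th. The sets $A_t^j\setminus A_t$ are pairwise disjoint. Replacing $A_t$ by $A_t^j$, for $j\in[r]$, thus gives the tails of a rule with zero offsets. Stability then contradicts minimality.

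Hence some $g\in\mathcal X$ depends on fewer than $r^2$ variables. The same holds for some $h\in\mathcal Y$. Fix these two functions and a window $W_0$ with $g,h\in\mathcal F_{W_0}$ and $|W_0|\le2r^2$.

*Step 3: Bound the transversals.* For each window $W\supseteq W_0$, consider the nonempty family

$$
\mathcal S_W:=\Big\{\{\sigma\in\mathcal V_W:h'(\sigma)\ne g(\sigma)\}\ :\ h'\in\mathcal Y\cap\mathcal F_W\Big\}.
$$

No $r$ members of this family, with repetition allowed, are pairwise disjoint. Otherwise, their functions would be the tails of a rule with head $g$ and zero offsets, and one would lie in $\mathcal X\cap\mathcal Y$. In particular, no member is empty. By thinning, every member contains a member of size less than $r$, which we call *small*.

A *transversal* is a subset of $\mathcal V_W$ meeting every member of $\mathcal S_W$. The union of a maximal disjoint collection of small members is a transversal. Therefore the minimum size $\tau_W$ of a transversal satisfies $1\le\tau_W<r^2$.

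There are at most $r^{r^2}$ minimum transversals. To see this, order the small members. Any minimum transversal can be generated from the empty set by repeatedly adding one of its points from the first small member not yet met. This takes $\tau_W$ steps, with fewer than $r$ choices at each.

If $W_0\subseteq W\subseteq W'$, restricting the points of a transversal for $W'$ gives a transversal for $W$. Hence $\tau_W\le\tau_{W'}$.

Starting from $W_0$, add a set of at most $c$ coordinates whenever this increases the minimum transversal size. There are fewer than $r^2$ such additions. We obtain $W_1\supseteq W_0$ and $\tau<r^2$ such that

$$
\tau_{W_1\cup U}=\tau\qquad\text{for all }|U|\le c.
$$

By (9), every set considered in this process is a window.

*Step 4: Assemble satisfying assignments.* Put $\Sigma=\{0,1\}^\tau$. For $|U|\le c$, let $\mathcal L_U$ consist of the words

$$
i\mapsto(\sigma^1_i,\dots,\sigma^\tau_i),\qquad i\in U,
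$$

where $(\sigma^1,\dots,\sigma^\tau)$ ranges over all orderings of all minimum transversals for $W_1\cup U$. Step 3 gives $1\le|\mathcal L_U|\le R$.

For $U\subseteq U'$, a minimum transversal for $W_1\cup U'$ restricts to a transversal for $W_1\cup U$ with at most $\tau$ points. It must have exactly $\tau$ points, so it is again minimum. Thus the lists are closed under restriction.

Lemma 2 gives a word in $\Sigma^n$, which we read as $\tau$ assignments $x^1,\dots,x^\tau\in\{0,1\}^n$. On every set $U$ of size at most $3r^2$, they agree with the points of a transversal for $W_1\cup U$. Two facts follow.

(F1) Each $x^t$ satisfies $\Phi$. To check a clause, take $U$ to be its set of variables.

(F2) If $U\supseteq W_0$, $|U|\le3r^2$ and $h'\in\mathcal Y\cap\mathcal F_U$, then $h'(x^t)\ne g(x^t)$ for some $t$.

*Step 5: Use unambiguity.* By (F1), distinct assignments among the $x^t$ differ on $Z$. Some $Z_0\subseteq Z$ of size at most $\tau-1$ distinguishes all the distinct ones. Such a set is found by repeatedly adding a public coordinate that separates two distinct assignments not yet separated.

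We can therefore choose $\ell\in\mathcal F_{Z_0}$ with

$$
\ell(x^t)=g(x^t)-h(x^t)\qquad\text{for all }t.
$$

Let $U=W_0\cup Z_0$, so that $|U|\le3r^2$. In this window there is a rule with head $h$, all tails equal to $h+\ell$, and all offsets equal to $\ell$. Stability gives $h+\ell\in\mathcal Y$. But $h+\ell$ agrees with $g$ at every $x^t$, which contradicts (F2). ∎

## APPENDIX C
## PROOFS OF THEOREM 3 AND COROLLARY 1

Let $\Phi$ be unambiguous, let $x$ satisfy it, and build the cover with $z=x|_Z$. Choose $m$ as the least multiple of $2r$ with

$$
m\ge\lceil4/\varepsilon\rceil\,n_0^{\lceil1/\delta\rceil}. \tag{10}
$$

Then $N$ is polynomial in the size of $\Phi$, $n_0\le N^\delta$, and $n_0/m\le\varepsilon/4$. By Theorem 2, $\mathcal G_\Phi\in\mathfrak G_r$.

*Step 1: Locate the Byzantine agents.* Call a connector with head $g$, tail $g_j$ and offset $\ell_j$ *broken* if $g_j(x)\ne g(x)+\ell_j(x)$. Let $\mathcal B$ consist of all entries and exits of broken connectors. All chain agents are then honest, and $|\mathcal B|\le n_0\le N^\delta$.

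Since $x|_W\in\mathcal V_W$ for every window, (5) shows that an agent in a cluster reserved for a head is adjacent to at most one Byzantine entry. Every other chain agent has at most one neighbor outside its chain. Agents of unbroken connectors have no Byzantine neighbors. Thus every attack by $\mathcal B$ is sparse.

*Step 2: Divide the cover into executions.* Assign each agent a height $\eta(i)\in\mathbb Z_K$. In the chain of $g$, set $\eta(i)=g(x)$. In a connector with head $g$ and tail $g_j$, give the entry height $g(x)$ and the exits height $g_j(x)$.

For $t\in\mathbb Z_K$, define *sheet $t$* as

$$
\{(i,t+\eta(i)):i\in\mathcal J\}.
$$

The sheets partition the copies. By (6), an edge of the cover joins different sheets only if it lies over an entry–exit edge of a broken connector. In particular, all neighbors of a copy of an honest agent lie in that copy's sheet.

Fix $t$. In the real network $\mathcal G_\Phi$, give each honest agent the data of its copy in sheet $t$, and let it play the role of that copy. The Byzantine agents jointly simulate all remaining copies. Each Byzantine agent broadcasts the message of its own copy in sheet $t$.

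This simulation is possible. A simulated copy adjacent to a copy played by an honest agent is the sheet-$t$ copy of a Byzantine neighbor of that agent. That neighbor receives the required message in the real network.

By induction on the rounds, the honest agents have the same joint distribution of states and outputs as their sheet-$t$ copies in Algorithm 2. Consequently, an $\varepsilon$-useful algorithm satisfies (8) in every sheet.

*Step 3: Recover the hidden bit.* Put $\chi=2x_1-1\in\{-1,1\}$. Let $\Delta_t$ be the mean output of $Q$ minus the mean output of $P$ in sheet $t$. Because the sheets partition the copies,

$$
\Delta=\frac1K\sum_t\Delta_t.
$$

In sheet $t$, the agents in $P$ have parameter $t+1$. The agents in $Q$ have parameter $t+1+\chi$, except for the one value of $t$ at which $t+\chi$ wraps around modulo $K$.

Consider a sheet without wraparound. Write $|\mathcal H|=2m+\nu$, where $\nu\le n_0$. By Example 1, the fleet with the larger parameter should receive $1$ per agent, and the other fleet $\nu/(2m)$. Therefore

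$$
\chi\Delta_t\ge1-\frac{\nu}{2m}-\frac{2m+\nu}{m}\,\mathrm{err}.
$$

Taking expectations and using (8),

$$
\mathbb E[\chi\Delta_t]\ge2\varepsilon-\frac\nu m\ge\frac{3\varepsilon}2.
$$

In the remaining sheet, $\chi\Delta_t\ge-1$. Since $K\ge4/\varepsilon$,

$$
\mathbb E[\chi\Delta]\ge\Big(1-\frac1K\Big)\frac{3\varepsilon}2-\frac1K\ge\varepsilon. \tag{11}
$$

We have $|\Delta|\le1$. By Hoeffding's inequality, the sign of the average of $O(\varepsilon^{-2}\log(1/\zeta))$ independent runs gives $x_1$ with error probability at most $\zeta$. Each run needs only $\Phi$, $z$ and the allocation algorithm, and simulates $KN$ programs.

*Step 4: Prove part (a).* We use the theorem of Valiant and Vazirani [19]. There is a randomized polynomial-time map from formulas $\Psi$ to 3-CNF formulas $\Phi$ with two properties. If $\Psi$ is unsatisfiable, so is $\Phi$. If $\Psi$ is satisfiable, then $\Phi$ has exactly one satisfying assignment with probability at least $1/\mathrm{poly}(|\Psi|)$.

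Take $Z=\varnothing$. A formula with exactly one satisfying assignment is unambiguous. Apply Step 3 with each variable in turn in the role of $x_1$, using $\zeta=1/(3n)$. Accept if the resulting assignment satisfies $\Phi$. Formulas too small to give sufficiently large graphs are solved by exhaustive search.

The procedure takes polynomial time on every $\Phi$, because the programs stop within their time bound whatever they receive. It never accepts an unsatisfiable formula, and it accepts a uniquely satisfiable one with probability at least $2/3$. Polynomially many repetitions of the Valiant–Vazirani map place satisfiability in RP. Hence NP = RP.

*Step 5: Prove part (b).* For each $L$, take a deterministic circuit whose public inputs are two $L$-bit integers $M$ and $T$. Its other inputs are a bit $x_1$ and $L$-bit integers $p_1,\dots,p_L$. It checks that:

- $p_1\ge\dots\ge p_L$, and each $p_j$ is prime or equal to $1$;
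- the product of the $p_j$ is $M$;
- $x_1=1$ exactly when some prime in the list is at most $T$.

Primality is decidable in deterministic polynomial time [20], so this circuit is constructible in time $\mathrm{poly}(L)$. Adding a variable for every gate turns it into a 3-CNF formula $\Phi_L$. By unique factorization, $\Phi_L$ is unambiguous.

Set $\mathcal G_L=\mathcal G_{\Phi_L}$. This graph belongs to $\mathfrak G_r$ and does not depend on $M$ or $T$. Those integers affect only the wiring (6) of the cover.

Given the circuits assumed in (b), Step 3 yields a polynomial-size randomized circuit deciding whether $M\ge2$ has a prime factor at most $T$. Choose $\zeta<2^{-2L}$. Some fixed choice of the random bits is then correct for all such pairs $(M,T)$. Binary search on $T$ and repeated division give polynomial-size factoring circuits. ∎

*Proof of Corollary 1:* Use the construction with $K=2$, and append only the group $P$, with $m$ as in (10). Theorem 2 and Steps 1 and 2 apply unchanged.

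Give copy $(i,\alpha)$ the input $\alpha$ if $i\in P$, and the input $0$ otherwise. For broadcast, choose the source in $P$. In sheet $t$, every agent in $P$ holds $t$. All but at most $n_0\le N^\delta$ honest inputs thus equal $t$, and the honest mean is within $\varepsilon/4$ of $t$.

Choose an agent $j$ in the chain of the function $x_1$. It is honest and has height $x_1$, so its copy $(j,0)$ lies in sheet $t=x_1$. Under either guarantee, the output of this copy, clipped to $[0,1]$, has expected distance at most $1/2-3\varepsilon/4$ from $x_1$.

Averaging independent runs and comparing with $1/2$ recovers $x_1$. Steps 4 and 5 now apply. ∎

## REFERENCES

[1] R. Wang, Y. Liu, and Q. Ling, "Byzantine-resilient resource allocation over decentralized networks," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[2] B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, "Resilient primal-dual optimization algorithms for distributed resource allocation," *IEEE Trans. Control Netw. Syst.*, vol. 8, no. 1, 2021.

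[3] R. Wang, Q. Ling, and Z. Tian, "Dual-domain defenses for Byzantine-resilient decentralized resource allocation," arXiv:2310.05698.

[4] R. Wang, Q. Ling, H.-T. Wai, and Z. Tian, "Byzantine-resilient decentralized online resource allocation," arXiv:2508.08658.

[5] N. H. Vaidya, L. Tseng, and G. Liang, "Iterative approximate Byzantine consensus in arbitrary directed graphs," in *Proc. ACM PODC*, 2012.

[6] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, 2013.

[7] S. Sundaram and B. Gharesifard, "Distributed optimization under adversarial nodes," *IEEE Trans. Autom. Control*, vol. 64, no. 3, 2019.

[8] C. Fang, Z. Yang, and W. U. Bajwa, "BRIDGE: Byzantine-resilient decentralized gradient descent," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 8, 2022.

[9] M. Safi and S. M. Dibaji, "Resilient distributed averaging," arXiv:2107.12450.

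[10] L. He, S. P. Karimireddy, and M. Jaggi, "Byzantine-robust decentralized learning via ClippedGossip," arXiv:2202.01545.

[11] H. Zhang, E. Fata, and S. Sundaram, "A notion of robustness in complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 2, no. 3, 2015.

[12] A. Pelc and D. Peleg, "Broadcasting with locally bounded Byzantine faults," *Inf. Process. Lett.*, vol. 93, no. 3, 2005.

[13] A. Pagourtzis, G. Panagiotakos, and D. Sakavalas, "Reliable broadcast with respect to topology knowledge," *Distrib. Comput.*, vol. 30, 2017.

[14] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, vol. 3, no. 1, 1982.

[15] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, vol. 1, 1986.

[16] M. Bellare, O. Goldreich, and M. Sudan, "Free bits, PCPs, and nonapproximability—towards tight results," *SIAM J. Comput.*, vol. 27, no. 3, 1998.

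[17] P. Austrin, V. Guruswami, and J. Håstad, "$(2+\varepsilon)$-Sat is NP-hard," *SIAM J. Comput.*, vol. 46, no. 5, 2017.

[18] L. Barto and M. Kozik, "Combinatorial gap theorem and reductions between promise CSPs," in *Proc. ACM-SIAM SODA*, 2022, arXiv:2107.09423.

[19] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theor. Comput. Sci.*, vol. 47, 1986.

[20] M. Agrawal, N. Kayal, and N. Saxena, "PRIMES is in P," *Ann. Math.*, vol. 160, no. 2, 2004.
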